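\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Next-Fixation Prediction Without Eye Position:\\ Sharp Information and Memory Laws for Random Gaze on Random Scenes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moving eye delivers a stream of glimpses with no coordinates attached. Recurrent networks that predict the next glimpse are expected to assemble this stream into a representation of the scene. We determine how much of the scene the stream retains, and how much a good predictor must store. In our model the scene is a static planar lattice of i.i.d.\ pixels with finitely many colors, and the gaze is an independent, symmetric, irreducible random walk with finite variance. A glimpse may be as little as one pixel, read through any memoryless noise that responds differently to different colors. We prove that $n$ glimpses carry $(\kappa+o(1))\,n/\log n$ nats about the scene, with an explicit constant $\kappa$. To first order, this equals the information of a noiseless observer who knows every eye position. It follows that the optimal excess log-loss after $t$ fixations is asymptotic to $\kappa/\log t$, and that the best long-run excess log-loss of a recurrent state holding $M$ nats about the scene is asymptotic to $\kappa/\log M$. The results are asymptotic and information-theoretic, and do not analyze training.
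\end{abstract}

\section{Introduction}

Each fixation shows the visual system a small part of the world, and the next saccade replaces it with another. Combining these parts seems to require knowing where each came from. A copy of the motor command, the efference copy, could supply that knowledge. Alternatively, the brain could infer the movements from the images themselves, as in Bayesian models of retinal drift \cite{burak}. That inference is natural when successive views overlap. It is much less clear that it can work when a view is smaller than a saccade, and noisy as well.

The question also arises in self-supervised learning. Velarde and Parra \cite{vp} introduced R-JEPA, a recurrent network that predicts the representation of the next fixated patch. Their implementation receives no eye-movement signal. They argue that prediction should nevertheless lead the network to a holistic representation of the scene, and they observe that its error falls as fixations accumulate. Later simulations found scene representations in glimpse-predicting networks that are also given the saccades \cite{gpn}. These studies leave two questions open. How much of a scene survives in a stream without positions? And does predicting the stream force a network to keep it?

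In probability, recovering a coloring from the colors seen along an unobserved random walk is called scenery reconstruction \cite{bk,dhs}. On the line it is possible with two colors \cite{matz}. Under further assumptions it tolerates rare reading errors \cite{mr1} and needs only polynomially many observations \cite{mr2}. Lakrec \cite{lakrec} recovers part of a scenery on the line, up to a short list, from a corrupted record that includes the steps. The plane is harder, because the walk returns so rarely. The closest result is that of L\"owe and Matzinger \cite{lm}, who reconstruct a planar scenery with very many colors from the infinite, noiseless record of a simple random walk. Fewer colors suffice if the walk branches \cite{mpp}. When the steps are observed, the information in a finite record is governed by the number of visited sites \cite{de,jp,dk}. When they are hidden, we know of no earlier result giving even its order of growth for two colors in the plane.

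We answer both questions for static i.i.d.\ scenes explored by a symmetric random walk with finite variance. First, we show that hiding the eye position loses only a vanishing fraction of the information. One noisy pixel per fixation conveys asymptotically all the entropy of all the fixated pixels. If any fixed positive fraction of the pixels is revealed at random as landmarks, all but a vanishing fraction of the fixated pixels can be decoded in their correct locations. Second, we derive the asymptotic learning curve of optimal next-fixation prediction and its trade-off with memory, both with the exact constant. A recurrent network whose log-loss is within $\varepsilon$ of optimal must hold $\exp((\kappa-o(1))/\varepsilon)$ nats about the scene.

\section{Methods}

\subsection{Scene, gaze and sensor}

We write $|x|$ for the maximum norm, $B(R)=\{x\in\Z^2:|x|\le R\}$, and $(\theta_y\xi)(x)=\xi(x+y)$. Entropy $H$ and mutual information $I$ are in nats. The following assumptions hold throughout, and the three sources of randomness are independent.

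\begin{enumerate}
\item \textbf{Scene.} The pixels $\xi(x)$, $x\in\Z^2$, are i.i.d.\ with finitely many colors and entropy $H_0>0$.
\item \textbf{Gaze.} $S_0=0$, and the saccades $S_{t+1}-S_t$ are i.i.d.\ with law $p$. We assume that $p(x)=p(-x)$, that the support of $p$ generates $\Z^2$, and that the covariance matrix $\Sigma$ is finite. We write $p_t$ for the law of $S_t$.
\item \textbf{Sensor.} The \emph{reading} $\chi_t$ is a fixed finite-valued function of $\xi(S_t)$ and of i.i.d.\ noise $\epsilon_t$. Color $b$ gives reading $a$ with probability $K(a|b)$. Different colors have different laws $K(\cdot|b)$.
\end{enumerate}

We call the sequence $\chi$ the \emph{record}. A network may see more than this. Its input, the \emph{glimpse} $o(t)$, is any fixed finite-valued function of the patch $\theta_{S_t}\xi|_{B(r_0)}$, the saccade $S_{t+1}-S_t$ and the noise $\epsilon_t$, from which $\chi_t$ can be computed. The patch radius $r_0$ is fixed. The hardest case is $o(t)=\chi_t$. One example is a black-and-white scene read one pixel at a time with error probability $0.49$.

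The constant in our results is
\[
\kappa=\gamma H_0,\qquad \gamma=2\pi\sqrt{\det\Sigma}.
\]
For simple random walk and fair binary pixels, $\kappa=\pi\log2$.

\subsection{Recurrent predictors}

As in \cite{vp}, a predictor updates a context $c(t)=\mathsf C(o(t),c(t-1))$ from a fixed initial value. It outputs a probability distribution $\mathsf G(c(t))$ for $o(t+1)$, and its log-loss is minus the logarithm of the probability given to the true glimpse. The maps $\mathsf C$ and $\mathsf G$ are arbitrary measurable maps, and the context may be a real vector of any dimension.

The glimpses form a stationary process. The least expected loss after $t$ fixations is
\[
\mathcal L(t)=H\big(o(t)\mid o(0),\dots,o(t-1)\big),
\]
which decreases to a limit $\mathcal L_\infty$. The \emph{excess loss} of a predictor is the lower limit of its time-averaged expected loss, minus $\mathcal L_\infty$. Its \emph{scene memory} is
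\[
\sup_t I\big(c(t);\,\theta_{S_{t+1}}\xi\big),
\]
the information that its context holds about the scene in gaze-centered coordinates.

\section{Result: The stream retains almost all of the fixated picture}

\subsection{Information with and without eye position}

Let $R_n=\{S_0,\dots,S_{n-1}\}$. The \emph{fixated picture} $\Pi_n=(R_n,\xi|_{R_n})$ lists the visited locations and their true colors.

\begin{theorem}\label{thm:info}
Under assumptions 1--3, as $n\to\infty$,
\[
I\big(\xi;\,o(0),\dots,o(n-1)\big)\sim\kappa\,\frac{n}{\log n}.
\]
Moreover, $H(\Pi_n)\sim\kappa n/\log n$, whereas $H(\Pi_n\mid\chi_0,\dots,\chi_{n-1})=o(n/\log n)$.
\end{theorem}

The walk visits about $\gamma n/\log n$ sites. Thus $\kappa n/\log n$ is what a noiseless observer with exact eye position would learn. The noise level, the patch size and the efference copy all leave the leading term unchanged. By the last statement, the picture can be recovered exactly from the record and a message whose expected length is a vanishing fraction of the picture's entropy.

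We deduce Theorem \ref{thm:info} from a decoding result. Let $U_x$ be independent uniform labels in $[0,1]$. The \emph{landmark field} of density $\lambda$ is $\zeta(x)=\xi(x)$ if $U_x<\lambda$, and $\zeta(x)=*$ otherwise. The observer is given $\zeta$, but is not told when the gaze is on a landmark.

\begin{theorem}\label{thm:land}
Under assumptions 1--3, for every $\lambda\in(0,1)$ there are estimators $\hat\xi_n$, depending only on $\zeta$, on $\chi_0,\dots,\chi_{n-1}$ and on the laws of the model, such that
\[
\E\,\#\{x\in R_n:\hat\xi_n(x)\ne\xi(x)\}=o(\E|R_n|).
\]
\end{theorem}

\subsection{How the picture is recovered}

The proofs are in Appendices \ref{app:info}--\ref{app:probe}. They have three parts.

\textbf{Finding the gaze.} A centered sum of $n$ readings has variance of order $n\log n$. Its covariance with a second walk through the same region is only of order $n$, so it barely reveals where it was taken. We construct a large power of $\log n$ such statistics, whose responses to the scene are uncorrelated. They arise by repeatedly multiplying sums over separated time intervals. Together they locate the gaze relative to the landmarks. High-order statistics are used against a similar logarithmic obstacle in the theory of marginal disorder \cite{glt}.

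\textbf{Removing the blur.} The remaining position error depends on the unknown scene, so ordinary deconvolution does not apply. Repeated returns give access to the transition operator $P$ of the walk, and hence to the unitary operators $e^{isP}$. Averaging over $s$ replaces the random blur by its mean on a band of low spatial frequencies. That band of the scene is then known exactly. Because there are finitely many colors, the remaining entropy per pixel is zero.

\textbf{Removing the landmarks.} Revealing the pixels in random order bounds the information below by an integral over $\lambda$. This device is familiar from entropy theory \cite{kieffer} and from the area theorem of coding theory \cite{akb}. Theorem \ref{thm:land} evaluates the integrand for every $\lambda\in(0,1)$, and so Theorem \ref{thm:info} needs no landmarks.

\section{Result: Near-optimal prediction forces the context to store the scene}

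Let $\varepsilon(M)$ be the infimum of the excess loss over predictors with scene memory at most $M$.

\begin{theorem}\label{thm:mem}
Under assumptions 1--3,
\[
\mathcal L(t)-\mathcal L_\infty\sim\frac{\kappa}{\log t}\quad(t\to\infty),
\qquad
\varepsilon(M)\sim\frac{\kappa}{\log M}\quad(M\to\infty).
\]
The second formula also holds if the infimum is restricted to contexts with at most $e^M$ values.
\end{theorem}

In this model, the integration across fixations anticipated in \cite{vp} is therefore necessary. Halving a small excess loss requires roughly squaring the information held about the scene. The theorem does not prescribe a format for that information: a list of recent glimpses attains the leading constant. The proof, in Appendix \ref{app:mem}, combines Theorem \ref{thm:info} with standard relations between block entropy, prediction and memory \cite{bnt,sklv}.

R-JEPA measures its error in an embedding space. For a fixed target embedding, the same orders of magnitude hold.

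\begin{corollary}\label{cor}
Suppose also that every glimpse value has probability at least $\eta>0$, whatever the patch and the saccade. Embed the glimpse values as fixed, affinely independent vectors, and score predictions by squared error. Then the optimal excess error after $t$ fixations is $\Theta(1/\log t)$. The optimal long-run excess error with scene memory at most $M$ is $\Theta(1/\log M)$.
\end{corollary}

\section{Conclusion}

For i.i.d.\ scenes and symmetric random gaze with finite variance, a stream of noisy single-pixel glimpses is asymptotically as informative as a noiseless stream with eye positions. Predicting it well requires retaining information about the scene, at the rate given by Theorem \ref{thm:mem}.

The proof uses statistics of very high degree and gives no useful bound on when the asymptotics begin. An efference copy may well be valuable over the hundred fixations studied in \cite{vp}. We have not shown that gradient descent finds a near-optimal predictor, and we do not treat learned targets. We also do not address exact reconstruction from an infinite record without landmarks. Correlated or moving scenes, and saccades that depend on what is seen, remain to be studied.

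\appendix

\section{Proof of Theorem \ref{thm:info}}\label{app:info}

This appendix assumes Theorem \ref{thm:land}. Positive constants $c,C$ may change from line to line.

\subsection{The visited set}

Let $r_n=\E|R_n|$, and let $L_n(x)$ count the visits to $x$ before time $n$. The local limit theorem \cite{spitzer} gives
\[
G_n(y):=\sum_{t\le n}p_t(y)\sim\gamma^{-1}\log n,\qquad\text{uniformly for }|y|\le(\log n)^5.
\]
We also use the classical consequences \cite{de,jp}
\[
\Prob(S_1\neq0,\dots,S_n\ne0)\sim\gamma/\log n,\qquad r_n\sim\gamma n/\log n.
\]
A $\Z^2$-valued variable with second moment $s$ has entropy at most $C\log(2+s)$.

\begin{lemma}\label{lem:range}
(a) $\E|R_n+B(\log^4n)|\sim r_n$.
(b) $H(R_n)=o(r_n)$.
(c) For fixed $\delta\in(0,1)$, $\E\#\{x:1\le L_n(x)\le\delta\log n\}\le(C\delta+o(1))r_n$.
\end{lemma}

For simple random walk, a sharper form of (b) is in \cite{bkyy}.

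\begin{proof}
Put $n'=\lfloor n/\log n\rfloor$.

(a) From $y$, the walk hits $x$ within $n'$ steps with probability at least $G_{n'}(x-y)/G_{n'}(0)$. This is $1-o(1)$ for $|x-y|\le\log^4n$. Stopping when the walk first comes this close to $x$ gives $(1-o(1))\E|R_n+B(\log^4n)|\le r_{n+n'}\sim r_n$.

(b) Let $\ell=\lfloor\log^2n\rfloor$. The skeleton $(S_{j\ell})_{j\ell<n}$ has entropy at most $C(n/\ell)\log\ell=o(r_n)$. Let $\tilde R$ be its $\ell^2$-neighborhood. By (a), $\E|\tilde R|\le2r_n$ and $\E|\tilde R\setminus R_n|=o(r_n)$. Subadditivity, and concavity of the binary entropy, show that $R_n\cap\tilde R$ has entropy $o(r_n)$ given the skeleton.

To specify $R_n\setminus\tilde R$, report for each $t<n$ the vector $S_t-S_{\ell\lfloor t/\ell\rfloor}$ if its norm exceeds $\ell^2$, and zero otherwise. A report has second moment at most $C\ell$ and is nonzero with probability at most $C\ell^{-3}$. Its entropy is thus $O(\ell^{-3}\log\ell)$, and the total is $o(r_n)$.

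(c) Sites first visited in the last $n'$ steps contribute at most $r_{n'}=o(r_n)$. For any other site being counted, one of its first $\lfloor\delta\log n\rfloor$ excursions lasts at least $n'/\log n$ steps. Given the first visit, this has probability at most $C\delta$.
\end{proof}

\subsection{Revealing the pixels in random order}

Given the path, the glimpses depend on $\xi$ only through $R_n+B(r_0)$. The path is independent of $\xi$, so
\[
I(\xi;o(0),\dots,o(n-1))\le H_0\,\E|R_n+B(r_0)|\sim H_0r_n.
\]

For the lower bound, write $\chi^n=(\chi_0,\dots,\chi_{n-1})$ and $O=(\chi^n,R_n)$. Fix the labels $U$, which are almost surely distinct. Take any finite set of sites, order it by label, and sum the terms
\[
H\big(O\mid\xi(y):U_y<U_x\big)-H\big(O\mid\xi(y):U_y\le U_x\big).
\]
The conditionings are nested, so the sum is at most $H(O)-H(O|\xi)$. Average over $U$ and exhaust the lattice. Writing $\zeta^\lambda_{\ne x}$ for the landmark field with site $x$ omitted, we get
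\begin{equation}\label{area}
I(\xi;O)\ge\int_0^1\sum_xI\big(\xi(x);O\mid\zeta^\lambda_{\ne x}\big)\,d\lambda.
\end{equation}
The set $R_n$ is independent of $(\xi,U)$. Condition on $R_n=A$ and discard the nonnegative terms with $x\notin A$. Site $x$ is hidden with probability $1-\lambda$, independently of everything else. Hence the integrand is at least
\[
\sum_A\Prob(R_n=A)\sum_{x\in A}\Big[H_0-\frac{H(\xi(x)\mid\chi^n,\zeta^\lambda,R_n=A)}{1-\lambda}\Big].
\]
By Theorem \ref{thm:land}, Fano's inequality and concavity, this is $(H_0-o(1))r_n$ for each $\lambda\in(0,1)$. Fatou's lemma in \eqref{area} gives $I(\xi;O)\ge(H_0-o(1))r_n$. Lemma \ref{lem:range}(b) then gives the same bound for $I(\xi;\chi^n)$, and hence for the glimpses.

Finally, $H(\Pi_n)=H(R_n)+H_0r_n$. Given $R_n$, the record $\chi^n$ depends on $\xi$ only through $\xi|_{R_n}$. Since $I(\xi;\chi^n|R_n)=I(\xi;O)$,
\[
H(\Pi_n\mid\chi^n)\le H(R_n)+H_0r_n-I(\xi;O)=o(r_n).
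\]
This proves Theorem \ref{thm:info}. \qed

\section{Proof of Theorem \ref{thm:land}}\label{app:land}

The laws $K(\cdot|b)$ are distinct, so a generic function $f^0$ of one reading makes $\sigma(b)=\sum_aK(a|b)f^0(a)$ injective. Normalize it so that $\sigma(\xi(0))$ has mean zero and variance one. We use the following estimate, which is proved independently in Appendix \ref{app:probe}.

\begin{proposition}\label{prop}
Fix $\lambda\in(0,1)$. For all large $i$, with $n=2^i$, there is a measurable function $\Psi_i$ of the landmark field and the first $4n$ readings such that, for every $y\in\Z^2$,
\[
\E\big|\Psi_i(\theta_y\zeta,\chi)-\Omega_i(y)\big|\le Cn\,i^{-4},
\qquad\text{where }\ \Omega_i(y)=\sum_{s,t<n}p_{2t}(S_{2s}-y).
\]
\end{proposition}

\subsection{Finding the gaze}

Put $\rho_i=i2^{i/2}$, so that $\rho_{i+1}\le3\rho_i$. We write $w$ for a generic record.

\begin{lemma}\label{lem:loc}
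There is a measurable, partially defined map $\hat x(\zeta,w)\in\Z^2$ with $\hat x(\theta_y\zeta,w)=\hat x(\zeta,w)-y$, such that $\hat x(\zeta,\chi)$ is almost surely defined. There are also maps $\hat x_k$, using only $4\cdot2^k$ readings, such that
\[
\Prob\big(\hat x_k(\theta_y\zeta,\chi)=\hat x(\theta_y\zeta,\chi)\text{ for all }|y|\le5\rho_k\big)\longrightarrow1.
\]
\end{lemma}

\begin{proof}
Say that $x$ \emph{passes level} $i$ if $\sum_{|y-x|\le3\rho_i}\Psi_i(\theta_y\zeta,w)\ge n^2/2$, where $n=2^i$. Set $\Psi_i=0$ for the finitely many small $i$.

Take $w=\chi$. By Kolmogorov's and Markov's inequalities, with probability at least $1-Ci^{-2}$,
\[
\max_{s\le2n}|S_s|\le\rho_i,\qquad\sum_{|y|\le18\rho_i}|\Psi_i(\theta_y\zeta,\chi)-\Omega_i(y)|<n^2/4.
\]
The function $\Omega_i\ge0$ has total mass $n^2$. On this event, its mass outside $B(2\rho_i)$ is at most $Cn^2i^{-2}$. By Borel--Cantelli there is a random $i_0<\infty$ such that, for all $i\ge i_0$,
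\begin{equation}\label{pass}
\text{every }|x|\le\rho_i\text{ passes level }i,\qquad\text{no }x\text{ with }5\rho_i<|x|\le15\rho_i\text{ passes level }i.
\end{equation}
Let $A_j$ be the set of sites that pass all levels $i\ge j$. Define $\hat x$ as the lexicographically first point of the first nonempty $A_j$, when that set is finite. This rule commutes with translations. The annuli in \eqref{pass} cover the complement of $B(5\rho_{i_0})$, so $0\in A_{i_0}\subset B(5\rho_{i_0})$. The sets $A_j$ increase with $j$, and hence $\hat x$ is defined.

Define $\hat x_k$ by the same rule, using only levels up to $k$ and sites in $B(10\rho_k)$. Applied to $\theta_y\zeta$, it searches $y+B(10\rho_k)$ in the original coordinates. For $|y|\le5\rho_k$ this box lies between $B(5\rho_k)$ and $B(15\rho_k)$. Suppose $\rho_k\ge5\rho_{i_0}$. By \eqref{pass}, a site of the box that passes levels $i_0,\dots,k$ lies in $B(5\rho_{i_0})$, and so passes all higher levels too. The truncated search therefore finds exactly the sets $A_j$ for $j\le i_0$.
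\end{proof}

\subsection{Removing the blur}

\begin{lemma}\label{lem:dec}
For every $\lambda\in(0,1)$ there is a measurable map $\Xi$ such that $\Xi(\zeta,\chi)=\xi$ almost surely, for every deterministic starting point of the walk.
\end{lemma}

\begin{proof}
\emph{Step 1: quantities that the record determines.}
For a fixed scene, let $Q_x$ be the law of the record from $x$, and let $\mu=\sum_xQ_x$. For a set $E$ of records put $u_E(x)=Q_x(E)$. Let $E_z=\{w:\hat x(\zeta,w)=z\}$ and $u_z=u_{E_z}$. If $\bar u$ is the law of $\hat x(\zeta,\chi)$, then Lemma \ref{lem:loc} gives
\begin{equation}\label{mass}
\sum_zu_z(x)=1,\qquad\E u_z(x)=\bar u(z-x),\qquad\E\mu(E_z)=\E\sum_xu_z(x)=1.
\end{equation}
This is a mass-transport identity, and it shows that every $\mu(E_z)$ is almost surely finite.

For a fixed scene, $(S_t,\chi_t)$ is an irreducible recurrent Markov chain with invariant measure $K(a|\xi(x))$. Its stationary path measure is conservative and ergodic for the shift, so Hopf's ratio theorem applies \cite{aaronson}. That is, for sets $E,E'$ of finite $\mu$-measure with $\mu(E')>0$, the ratio of the numbers of shifts of $\chi$ in $E$ and in $E'$ tends to $\mu(E)/\mu(E')$. This holds almost surely from every starting point.

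For a finite word $\mathbf a$, let $\mathbf aE_z$ consist of the records that begin with $\mathbf a$ and continue with an element of $E_z$. Its measure is at most $\mu(E_z)$. Thus $(\zeta,\chi)$ determines all the numbers $\mu(\mathbf aE_z)$ up to a common factor. By the ergodic theorem, the average of $\mu(E_z)$ over large boxes tends to one, which fixes the factor.

Let $P$ be convolution by $p$, which is self-adjoint. Let $D_a$ be multiplication by $K(a|\xi(x))$. Then $\sum_aD_a=\mathrm{Id}$, and $D=\sum_af^0(a)D_a$ is multiplication by $\sigma(\xi(x))$. For the cylinder $E=[e_0\dots e_l]$ and $j,k\ge1$,
\[
\langle u_E,P^jD_aP^ku_{z'}\rangle=\langle\mathbf 1,\,D_{e_l}P\cdots PD_{e_0}P^jD_aP^ku_{z'}\rangle.
\]
The right side is a finite sum of numbers $\mu(\mathbf aE_{z'})$. The left side is a finite measure in $E$. Its values on cylinders, together with $\zeta$, therefore determine its value at $E_z$ measurably. So $(\zeta,\chi)$ determines the array
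\begin{equation}\label{array}
\langle u_z,P^jDP^ku_{z'}\rangle,\qquad z,z'\in\Z^2,\quad j,k\ge1,
\end{equation}
by a rule that does not involve the starting point. Let $\mathcal D$ be the completed $\sigma$-field generated by $\zeta$ and \eqref{array}. It is a translation-invariant $\sigma$-field on the space of $(\xi,U)$.

\emph{Step 2: $\mathcal D$ determines the low frequencies.}
For $\phi\in\ell^2(\Z^2)$ put $\mathbf U\phi=\sum_z\phi(z)u_z$. By \eqref{mass} and Jensen's inequality, $\E\|\mathbf U\phi\|^2\le\|\phi\|^2$. The mean $\bar{\mathbf U}=\E\mathbf U$ is convolution by a probability measure. Define
\[
\mathbf U_T=\frac1T\sum_{s=0}^{T-1}e^{isP}\,\mathbf U\,e^{-isP}.
\]
For deterministic $\phi,\psi$, the variable $\langle P\mathbf U_T\phi,DP\mathbf U_T\psi\rangle$ is $\mathcal D$-measurable. Indeed, it is an $L^1$ limit of linear combinations of \eqref{array}: expand the left factors $e^{isP}$ in power series, and approximate $e^{-isP}\phi$ and $e^{-isP}\psi$ by finitely supported vectors.

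The characteristic function $\hat p$ equals one only at the origin of the torus. It is $C^2$, with Hessian $-\Sigma$ there, so it is strictly concave nearby. We can thus choose a small frequency ball $\mathcal B$ about the origin such that every level set of $\hat p$ meeting $\mathcal B$ has measure zero. Shrink $\mathcal B$ so that the symbols of $P$ and $\bar{\mathbf U}$ have modulus at least $1/2$ on it. We claim that
\begin{equation}\label{avg}
\E\|\mathbf U_T\phi-\bar{\mathbf U}\phi\|^2\to0\qquad\text{if }\hat\phi\text{ is supported in }\mathcal B.
\end{equation}
Write $\mathbf U\phi(x)=\sum_yu_{x+y}(x)\phi(x+y)$. By Jensen's inequality, the terms with $|y|>R$ have mean-square norm at most $\bar u(B(R)^c)\|\phi\|^2$. The same bound holds for their mean and for their average over $s$. It is therefore enough to treat one $y$.

The centered field $v(x)=u_{x+y}(x)-\bar u(y)$ is a translation-equivariant function of an i.i.d.\ field, so its spectral measure $\nu$ is absolutely continuous. With $dk$ denoting normalized Haar measure,
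\[
\E\Big\|\frac1T\sum_{s<T}e^{isP}v\,e^{-isP}\phi(\cdot+y)\Big\|^2
=\iint|\hat\phi(k)|^2\,\Big|\frac1T\sum_{s<T}e^{is(\hat p(k+q)-\hat p(k))}\Big|^2\nu(dq)\,dk.
\]
The last average tends to zero unless $\hat p(k+q)=\hat p(k)$. For $k\in\mathcal B$ this exception is $\nu$-null. Dominated convergence proves \eqref{avg}.

It follows that $\langle P\bar{\mathbf U}\phi,DP\bar{\mathbf U}\psi\rangle$ is $\mathcal D$-measurable whenever $\phi,\psi$ have frequencies in $\mathcal B$. The operator $P\bar{\mathbf U}$ is invertible on this band, so the same holds for $\langle\phi,D\psi\rangle$. Let $\hat\phi_0=\mathbf 1_{\mathcal B}$ and $g=|\phi_0|^2\in\ell^1$. Taking $\phi=\psi$ to be the translates of $\phi_0$ shows that $g*\sigma(\xi)$ is $\mathcal D$-measurable. Note that $\hat g\ne0$ near the origin.

\emph{Step 3: from low frequencies to pixels.}
The residual $e(x)=\sigma(\xi(x))-\E[\sigma(\xi(x))|\mathcal D]$ is stationary and satisfies $g*e=0$. Its spectral measure therefore vanishes on an open set.

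Let $\prec$ be the lexicographic order. The Helson--Lowdenslager theorem \cite{hl} states that the squared $L^2$ distance from $e(0)$ to the span of $\{e(x):x\prec0\}$ is $\exp\int\log w_e$. Here $w_e$ is the density of the absolutely continuous part of the spectral measure. In our case the distance is zero. Since $\sigma$ is injective, $\xi(0)$ is determined by $\mathcal D$ and $(\xi(x))_{x\prec0}$. The chain rule and martingale convergence now give
\[
H(\xi|_{B(R)}\mid\mathcal D)=o(|B(R)|).
\]
Take fresh labels $U'$, with landmark fields $\zeta'^{\,s}$, and put $\varphi(s)=H(\xi(0)\mid\mathcal D,\zeta'^{\,s}_{\ne0})$. Apply the chain rule in the order given by $U'$, and condition also on the landmarks outside the box. This yields
\[
H(\xi|_{B(R)}\mid\mathcal D)\ge|B(R)|\int_0^1\varphi(s)\,ds.
\]
As $\varphi$ is nonincreasing, it vanishes on $(0,1)$. Thus $\xi$ is determined by the record and two independent landmark fields of any positive densities, by a rule that is valid from every starting point.

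Given $\lambda$, choose $\lambda_0$ with $(1-\lambda_0)^2=1-\lambda$. Independent coin tosses split a landmark set of density $\lambda$ into two independent, possibly overlapping sets of density $\lambda_0$. Apply the rule to these, and fix the coin tosses by Fubini's theorem.
\end{proof}

\subsection{Voting}

By stationarity and Lemma \ref{lem:dec}, almost surely $\Xi(\theta_y\zeta,\chi)=\theta_y\xi$ for all $y$, and in particular for $y=\hat x$. Fix $R$. By martingale convergence, the colors on $\hat x+B(R)$ can be estimated from $\theta_{\hat x}\zeta$ and the first $2^k$ readings, with error probability tending to zero as $k\to\infty$.

Given $n$, take the largest $k$ with $2^k\le n/\log n$. Then $\rho_k/\sqrt n\to\infty$. For each $t\le n-4\cdot2^k$, compute $\hat x_k(\zeta,(\chi_t,\chi_{t+1},\dots))$. Estimate the colors within distance $R$ of this point as above, and cast one vote at each of these sites. Let $\hat\xi_n(x)$ be a color with the most votes at $x$.

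Seen from $S_t$, the scene, landmarks and future record have their original joint law. Also $|S_t|\le5\rho_k$ with probability $1-o(1)$, uniformly in $t\le n$. By Lemma \ref{lem:loc}, time $t$ casts a wrong vote with probability $o(1)$. It fails to vote correctly at $S_t$ with probability at most $\bar u(B(R)^c)+o(1)$.

Let $b(x)$ be the number of wrong votes at $x$, plus the number of visits to $x$ that cast no correct vote there. Then $\E\sum_xb(x)\le(\bar u(B(R)^c)+o(1))n$. If $\hat\xi_n(x)$ is wrong, correct votes do not outnumber wrong ones, so $L_n(x)\le b(x)$. By Lemma \ref{lem:range}(c), the expected number of errors in $R_n$ is at most
\[
(C\delta+o(1))\,r_n+\frac{(\bar u(B(R)^c)+o(1))\,n}{\delta\log n}.
\]
Divide by $r_n$ and let $n\to\infty$, then $R\to\infty$, then $\delta\to0$. A sufficiently slowly growing $R=R(n)$ gives Theorem \ref{thm:land}. \qed

\section{Proof of Proposition \ref{prop}}\label{app:probe}

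\subsection{Probes}

We use only the readings at even times. They form a record with step law $p*p$ on the subgroup $\Lambda$ generated by its support, which has index at most two. Until the last paragraph of this appendix, we identify $\Lambda$ with $\Z^2$ and rename this law $p$. Then $0\le\hat p(k)\le e^{-c|k|^2}$ on $[-\pi,\pi]^2$. With $\langle t\rangle=1+t$, Fourier inversion and Plancherel's identity give
\begin{equation}\label{heat}
\begin{aligned}
\|p_t\|_\infty&=p_t(0)\le C\langle t\rangle^{-1},&\qquad\|p_t(\cdot+e)-p_t\|_\infty&\le C|e|\langle t\rangle^{-3/2},\\
\|p_t\|_2&\le C\langle t\rangle^{-1/2},&\|p_t(\cdot+e)-p_t\|_2&\le C|e|\langle t\rangle^{-1}.
\end{aligned}
\end{equation}
By the local limit theorem, $tp_t(0)$ has a positive limit.

A \emph{probe of size} $m\ge2$ is a mean-zero function $f$ of $m$ consecutive readings with $|f|\le m$. Write
\[
f_t=f(\chi_t,\dots,\chi_{t+m-1}),\qquad Y_n(f)=\sum_{t=0}^{n-1}f_t.
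\]
In bounds of the form $m^C$, the exponent does not depend on the probes.

A \emph{window} $\alpha$ consists of the $m-1$ steps and $m$ noises that a probe uses. Let $\Delta_\alpha$ be its displacement and $\ell_\alpha$ the sum of its step lengths, so that $\E\ell_\alpha^2\le Cm^2$. Let $f(\alpha,x)$ be the value of the probe when the window starts at $x$. It depends on the scene at no more than $m$ sites, which we call its \emph{footprint}.

The subscript $\xi$ denotes integration over the scene alone. For independent windows $\alpha,\beta$, define
\[
c_{fg}(z;\alpha,\beta)=\Cov_\xi\big(f(\alpha,0),g(\beta,z)\big),\qquad\Gamma(f,g)=\E\sum_zc_{fg}(z;\alpha,\beta).
\]
Given the windows, $c_{fg}$ is bounded by $m^2$. It is nonzero for at most $m^2$ values of $z$, all with $|z|\le\ell_\alpha+\ell_\beta$. More generally, a joint cumulant over the scene vanishes unless the intersection graph of the footprints is connected. For up to four probes, it is bounded by $m^C$ and is nonzero for at most $m^C$ relative positions.

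If $F(\xi)=\E[f_0|\xi]$ and $G(\xi)=\E[g_0|\xi]$, then $\Gamma(f,g)=\sum_z\Cov(F(\xi),G(\theta_z\xi))$. So $\Gamma$ is symmetric and positive semidefinite, and it is unchanged if $m$ is enlarged. For $t\ge1$, \eqref{heat} gives
\begin{equation}\label{two}
\Cov(f_0,g_{m-1+t})=\E\sum_zp_t(z-\Delta_\alpha)c_{fg}(z;\alpha,\beta)=\Gamma(f,g)p_t(0)+O(m^Ct^{-3/2}).
\end{equation}

\subsection{Moment estimates}

\begin{lemma}\label{lem:four}
Place probes $f^1,\dots,f^4$ of size $m$ in this order along the record, with $v,t,v'\ge u\ge1$ steps between the end of one window and the start of the next. With $\Gamma_{ij}=\Gamma(f^i,f^j)$,
\[
\Cov(f^1f^2,f^3f^4)=\Gamma_{14}\Gamma_{23}\,p_t(0)p_{v+v'}(0)+\Gamma_{13}\Gamma_{24}\sum_yp_v(y)p_t(y)p_{v'}(y)+O\Big(\frac{m^Cu^{-1/2}}{t\sqrt{vv'}}\Big).
\]
\end{lemma}

\begin{proof}
The four windows and the three gap displacements $A,B,A'$ are independent. Expand $\E_\xi[f^1f^2f^3f^4]$ as a sum over partitions of products of cumulants, and average each term.

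A partition with the singleton $\{1\}$ contributes zero, because the other factors do not depend on the first window and the probe is centered. The same holds for $\{4\}$. The partition $\{12\}\{34\}$ contributes exactly $\E[f^1f^2]\E[f^3f^4]$. The partition $\{1234\}$ contributes $O(m^C/(vtv'))$.

For a singleton $\{2\}$ or $\{3\}$, let $h(\alpha)=\E_\xi f(\alpha,0)$ and $\eta(z)=\E[h(\alpha)\mathbf 1\{\Delta_\alpha=z\}]$. Negating all steps preserves both $h$ and the law of $\alpha$, and $\E h=0$. Hence
\[
|\hat\eta(k)|=\big|\E[h(\alpha)(\cos(k\cdot\Delta_\alpha)-1)]\big|\le m^C|k|^2.
\]
It follows that $\|\eta*p_s\|_\infty\le m^Cs^{-2}$, and that $\|\eta*\eta'*p_s\|_\infty\le m^Cs^{-3}$ for two such kernels. Integrating out a singleton window and its adjacent gaps produces exactly these convolutions. So $\{2\}\{134\}$, $\{3\}\{124\}$ and $\{2\}\{3\}\{14\}$ contribute at most
\[
\frac{m^C}{(v+t)^2v'},\qquad\frac{m^C}{v(t+v')^2},\qquad\frac{m^C}{(v+t+v')^3},
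\]
respectively. Each is $O(m^C/(vtv'))$.

Two pairings remain. Condition on the windows and fix the relative position within each pair. For $\{14\}\{23\}$ this imposes $B=e$ and $A+A'=e'$, which has probability $p_t(e)p_{v+v'}(e')$. For $\{13\}\{24\}$ it imposes $A+B=e$ and $B+A'=e'$, which has probability $\sum_yp_v(e-y)p_t(y)p_{v'}(e'-y)$. Whenever the covariances are nonzero, $|e|+|e'|\le C\ell$, where $\ell$ is the sum of the four window lengths $\ell_\alpha$.

By \eqref{heat} and Cauchy--Schwarz, replacing $e,e'$ by zero changes either probability by at most $C\ell u^{-1/2}/(t\sqrt{vv'})$. After the replacement, the sums over positions and windows factor into the stated products of $\Gamma$.
\end{proof}

Now take a second, independent walk $S'$ with independent noise, started at any $y$. It may read a different scene $\tilde\xi$, provided the pairs $(\xi(x),\tilde\xi(x))$ are i.i.d. The subscript $\xi$ then integrates over both scenes. Define $\tilde c$ and $\tilde\Gamma$ like $c$ and $\Gamma$, with the second probe reading $\tilde\xi$. Let $Y_n'$ denote sums along $S'$, and put $\mathcal I_n=\sum_{s,t<n}\mathbf 1\{S_s=S'_t\}$.

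\begin{lemma}\label{lem:cond}
Uniformly in $y$, we have $\|\mathcal I_n\|_2\le Cn$ and
\[
\big\|\Cov_\xi(Y_n(f),Y'_n(g))-\tilde\Gamma(f,g)\,\mathcal I_n\big\|_2\le m^Cn^{4/5}.
\]
The joint cumulant over the scene of any four sums $Y_n$ or $Y_n'$ has expected absolute value at most $m^Cn^{3/2}$.
\end{lemma}

\begin{proof}
For times $s,s',t,t'$ put $a=|s-s'|$, $b=|t-t'|$ and $j=\min(s,s')+\min(t,t')$. Let $q=p_j(\cdot-y)$ be the law of $S'_{\min(t,t')}-S_{\min(s,s')}$. Depending on the order of the times, $\Prob(S_s=S'_t,\,S_{s'}=S'_{t'})$ equals $q(0)p_{a+b}(0)$ or $\sum_xq(x)p_a(x)p_b(x)$. Both are at most $C/(\langle j\rangle\langle a+b\rangle)$. Summing gives $\E\mathcal I_n^2\le Cn^2$.

Let $d(z;\alpha,\beta)=\tilde c_{fg}(z;\alpha,\beta)-\tilde\Gamma(f,g)\mathbf 1\{z=0\}$, so that $\E\sum_zd=0$. We must bound the second moment of $\sum_{s,t}d_{st}$, where $d_{st}$ is $d$ evaluated at $S'_t-S_s$ and at the windows starting at $s$ and $t$. We have
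\[
|d_{st}|\le m^C\sum_{i,i'<m}\mathbf 1\{S_{s+i}=S'_{t+i'}\}.
\]
By the preceding estimate, the terms $\E[d_{st}d_{s't'}]$ with $\min(a,b)<2m$ sum to at most $m^Cn\log(2n)$ in absolute value.

For the other terms, the four windows are disjoint. Condition on them, assume $s<s'$, and put $a'=a-m+1$ and $b'=b-m+1$. Consider the joint mass function of $z=S'_t-S_s$ and $z'=S'_{t'}-S_{s'}$, at points where both factors $d$ are nonzero. As before, $e$ and $e'$ denote vectors bounded by a constant times the total window length.

If $t<t'$, the mass function is $q(z)p_{a'+b'}(e)$. If $t>t'$, it is $\sum_xq(x)p_{a'}(x+e)p_{b'}(x+e')$. In both cases, replacing $e,e'$ by zero gives an expression that depends neither on $z'$ nor on the windows. Its contribution vanishes, because $\E\sum_{z'}d=0$. By \eqref{heat}, the replacement costs at most
\[
m^C\langle j\rangle^{-1}\big(a^{-1}b^{-1/2}+a^{-1/2}b^{-1}\big).
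\]
These errors sum to at most $m^Cn^{3/2}\log(2n)\le m^Cn^{8/5}$.

For the cumulants we may assume $n\ge m$. Let $L(x)$ be the combined local time of both walks up to time $2n$, and let $L_*=\max_xL(x)$. Each footprint meets at most $m^2L_*$ others, so there are at most $Cn(m^2L_*)^3$ connected quadruples. Finally, \eqref{heat} gives $\sum_x\E L(x)^7\le Cn\log^6(2n)$, and hence $\E L_*^3\le Cn^{1/2}$.
\end{proof}

\begin{lemma}\label{lem:L4}
If $\Gamma(f,f)=1$ and $n$ is a power of two, then $\|Y_n(f)\|_4^2\le C\big(\Var Y_n(f)+n+m^Cn^{4/5}\big)$.
\end{lemma}

\begin{proof}
Write $Y_n=\bar Y+Z$ with $\bar Y=\E_\xi Y_n$, and put $V_n=\E_\xi Z^2$. We bound the standard deviation of $V_n$ by the dyadic splitting used for self-intersections of planar walks \cite{legall}.

Extend the walk and the noise to negative times. Up to an error of $2m^2$, $Y_{2n}$ is the sum of
\[
Y^-=\sum_{t=1-m}^{n-m}f_t\qquad\text{and}\qquad Y^+=\sum_{t=n}^{2n-1}f_t.
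\]
Their variances over the scene are independent copies of $V_n$. Condition on the step $S_n-S_{n-1}$ and read $Y^-$ backwards. It is then a sum of the reversed probe along an independent walk. Reversal does not change $\Gamma$, since it preserves the law of a window and only translates the footprint. Lemma \ref{lem:cond} therefore gives $\|\Cov_\xi(Y^-,Y^+)\|_2\le Cn+m^Cn^{4/5}$.

The error $2m^2$ changes $V_{2n}$ by at most $4m^4+4m^2V_{2n}^{1/2}$. Also $\E V_{2n}\le m^Cn\log(2n)$ by \eqref{two}. Hence
\[
\operatorname{sd}(V_{2n})\le\sqrt2\,\operatorname{sd}(V_n)+Cn+m^Cn^{4/5}.
\]
Iterating from $n=1$ gives $\operatorname{sd}(V_n)\le Cn+m^Cn^{4/5}$.

By Lemma \ref{lem:cond}, $\E Z^4\le3\E V_n^2+m^Cn^{3/2}$. The variable $\bar Y$ is a sum of bounded, centered, $m$-dependent terms, so $\E\bar Y^4\le3(\E\bar Y^2)^2+m^Cn$. Since $\E V_n+\E\bar Y^2=\Var Y_n$, the lemma follows.
\end{proof}

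\subsection{Constructing many probes}

The next lemma is the central step. Each round squares the noise level $J$. It also squares the number of probes and multiplies it by the number of available time scales, which is of order $J$.

\begin{lemma}\label{lem:bank}
Fix an integer $r\ge0$. For all large $J$ there are probes $f^1,\dots,f^N$ of size $m$ such that, with constants independent of $J$,
\begin{enumerate}
\item $cJ^{r/2}\le N\le CJ^{r/2}$ and $\log m\le C\sqrt J$;
\item $\Gamma(f^a,f^b)=\delta_{ab}$;
\item $\sum_a\Var Y_n(f^a)\le CNn(J+\log n)$ for all $n\ge1$;
\item each $f^a$ is a polynomial of degree at most $2^r$ in the variables $f^0(\chi_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $r=0$, take the single probe $f^0$. Given a family for $(r,J)$, we construct one for $(r+1,J^2)$.

Let $B_0$ be a large fixed power of two, and let $\mathcal U$ be the set of its powers in $[e^J,e^{2J}]$. Then $|\mathcal U|$ is of order $J$. For $a\le b$ and $u\in\mathcal U$, define
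\[
g^{abu}=u^{-3/2}\sum_{0\le s<u}\ \sum_{3u\le s'<4u}\big(f^a_sf^b_{s'}-\E[f^a_sf^b_{s'}]\big).
\]
There are $N'=|\mathcal U|N(N+1)/2$ of these, which is of order $(J^2)^{(r+1)/2}$. For large $J$, each uses at most $5u$ readings, and the gap between its two windows lies in $[u,4u]$.

\emph{The Gram matrix.} By \eqref{two}, $\Gamma(g,g')=\lim_{t\to\infty}\Cov(g_0,g'_t)/p_t(0)$. Apply Lemma \ref{lem:four} to each term. Since $p_t(y)/p_t(0)$ is at most one and tends to one, both main terms yield the factor $p_{v+v'}(0)$. We obtain
\[
\Gamma(g^{abu},g^{a'b'u'})=(\delta_{aa'}\delta_{bb'}+\delta_{ab'}\delta_{ba'})\,\mathsf K(u,u')+O(m^Ce^{-J/2}).
\]
Here $\mathsf K(u,u')$ is $\sqrt{uu'}$ times an average of $p_{v+v'}(0)$ over $v\in[u,4u]$ and $v'\in[u',4u']$. Thus
\[
\mathsf K(u,u)\ge c,\qquad0\le\mathsf K(u,u')\le C\frac{\sqrt{uu'}}{u+u'},
\]
with constants independent of $B_0$. The off-diagonal row sums of $\mathsf K$ are $O(B_0^{-1/2})$, so $\mathsf K\succeq(c/2)\mathrm{Id}$ for large $B_0$. On pairs $a\le b$, the first factor is diagonal with entries $1$ or $2$. The error has operator norm at most $N'm^Ce^{-J/2}\to0$. The Gram matrix $\mathbf G$ of the new probes therefore satisfies $\mathbf G\succeq(c/4)\mathrm{Id}$.

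\emph{The variances.} By Cauchy--Schwarz, Lemma \ref{lem:L4} and property 3,
\[
\sum_{a\le b}\Var g^{abu}\le u^{-3}\Big(\sum_a\|Y_u(f^a)\|_4^2\Big)^2\le\frac{CN^2J^2}{u}.
\]
Use this for the autocovariances at lags up to $10u$. At a lag $t>10u$, the middle gap is at least $t/2$, and Lemma \ref{lem:four} bounds each of the $u^4$ terms by $C/(tu)$. So $|\Cov(g^{abu}_0,g^{abu}_t)|\le C/t$. Summing over lags and over $u$ gives
\[
\sum_{u}\sum_{a\le b}\Var Y_n(g^{abu})\le CN'n(J^2+\log n).
\]
Now multiply the vector of probes by $\mathbf G^{-1/2}$. This gives property 2 and increases the sum of variances by at most a constant factor. The resulting probes have size at most $\lceil e^{3J}\rceil$ and degree at most $2^{r+1}$.
\end{proof}

\subsection{Estimating the overlap}

Apply Lemma \ref{lem:bank} with $r=20$ and $J=\log n$. Then $N\ge cJ^{10}$ and $m=n^{o(1)}$. Let $Y=(Y_n(f^a))_a$. Rotate the probes to diagonalize $\Cov Y$, and keep the half with the smallest variances. After renaming, we have $\Gamma=\mathrm{Id}$, $N\ge cJ^{10}$, $m=n^{o(1)}$ and
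\begin{equation}\label{op}
\Cov Y\preceq CnJ\,\mathrm{Id}.
\end{equation}

Let $\tilde\xi$ equal $\xi$ on the landmarks and be resampled independently elsewhere. Given its window, each probe is a sum of functions of at most $2^{20}$ pixels. Decompose it into its orthogonal (Hoeffding) components. Those of degree $d$ contribute a positive semidefinite matrix $\Gamma^{(d)}$ to $\Gamma$, and resampling multiplies this contribution by $\lambda^d$. So $\tilde\Gamma=\sum_d\lambda^d\Gamma^{(d)}$, and
\[
\lambda^{2^{20}}\,\mathrm{Id}\preceq\tilde\Gamma\preceq\mathrm{Id}.
\]

Let $Y'$ be the vector of sums along an independent walk from $y$ that reads $\tilde\xi$. Split $Y=\bar Y+Z$ and $Y'=\bar Y'+Z'$, where the bars denote means over the scenes. Then
\[
Y\cdot Y'=\bar Y\cdot Y'+Z\cdot\bar Y'+Z\cdot Z'.
\]
Each of the first two terms pairs independent centered vectors whose covariances satisfy \eqref{op}. Their second moments are thus at most $CNn^2J^2$.

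For the third term, put $V=\E_\xi ZZ^T$, $V'=\E_\xi Z'Z'^T$ and $W=\E_\xi ZZ'^T$. Its mean over the scenes is $\tr W$, and
\[
\Var_\xi(Z\cdot Z')=\tr(VV')+\tr(W^2)+\sum_{a,b}\operatorname{cum}_\xi(Z^a,Z'^a,Z^b,Z'^b).
\]
The matrices $V$ and $V'$ are independent, and their means are at most $\Cov Y$. So $\E\tr(VV')\le CNn^2J^2$. Lemma \ref{lem:cond} gives
\[
\E|\tr(W^2)|\le\sum_{a,b}\E W_{ab}^2\le CNn^2+N^2m^Cn^{8/5},
\qquad
\|\tr W-\mathcal I_n\tr\tilde\Gamma\|_2\le Nm^Cn^{4/5}.
\]
It also bounds the expected cumulant sum by $N^2m^Cn^{3/2}$. Since $\tr\tilde\Gamma\ge c_\lambda N$,
\begin{equation}\label{final}
\E\Big(\frac{Y\cdot Y'}{\tr\tilde\Gamma}-\mathcal I_n\Big)^2\le C_\lambda\Big(\frac{n^2J^2}{N}+m^Cn^{8/5}\Big)\le\frac{C_\lambda n^2}{(\log n)^8}.
\end{equation}

Return to the original lattice and time scale. If $y\notin\Lambda$, the two walks read disjoint cosets at even times. Then $Y$ and $Y'$ are independent and $\mathcal I_n=0$, so \eqref{final} follows directly from \eqref{op}. Define
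\[
\Psi_i(\zeta,w)=\frac{Y(w)\cdot\E[Y\mid\zeta]}{\tr\tilde\Gamma},
\]
which uses fewer than $2(n+m)\le4n$ readings. Condition on $\xi$, $U$, the first walk and its noise. The conditional means of the two terms on the left of \eqref{final} are $\Psi_i(\theta_y\zeta,\chi)$ and $\Omega_i(y)$. Jensen's inequality completes the proof. \qed

\section{Proof of Theorem \ref{thm:mem} and Corollary \ref{cor}}\label{app:mem}

\subsection{The learning curve}

Let $H_n=H(o(0),\dots,o(n-1))$, and let $a_n$ be the same entropy conditioned on $\xi$. Given $\xi$ and $S_n$, the glimpses from time $n$ on are independent of the earlier ones. Hence
\[
a_n+a_k\le a_{n+k}\le a_n+a_k+H(S_n),\qquad H(S_n)\le C\log(2n).
\]
The first inequality shows that $a_n/n$ converges to its supremum $a$. Iterating the second along $n,2n,4n,\dots$ gives $na-C\log(2n)\le a_n\le na$. By Theorem \ref{thm:info}, $H_n-a_n\sim\kappa n/\log n$. So $a=\mathcal L_\infty$, and
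\begin{equation}\label{excess}
\mathcal E_n:=H_n-n\mathcal L_\infty=\sum_{t<n}\big(\mathcal L(t)-\mathcal L_\infty\big)\sim\frac{\kappa n}{\log n}.
\end{equation}
Since $\mathcal L$ is nonincreasing, $(\mathcal E_{2n}-\mathcal E_n)/n\le\mathcal L(n)-\mathcal L_\infty\le\mathcal E_n/n$. Both bounds are asymptotic to $\kappa/\log n$.

\subsection{Memory}

Consider a predictor with scene memory at most $M$, and let $O=(o(t+1),\dots,o(t+n))$. Each prediction in this block is a function of $c(t)$ and the earlier glimpses of the block. The expected total loss on the block is therefore at least
\[
H(O\mid c(t))=H_n-I(c(t);O).
\]
Given $\theta_{S_{t+1}}\xi$, the block $O$ is independent of $c(t)$, so $I(c(t);O)\le M$. Averaging over consecutive blocks shows that the excess loss is at least $(\mathcal E_n-M)/n$ for every $n$. Taking $n=\lceil M\log^2M\rceil$ in \eqref{excess} gives $\varepsilon(M)\ge(\kappa-o(1))/\log M$.

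Conversely, suppose the glimpses take $A$ values. Store the last $k=\lfloor M/\log A\rfloor$ of them and output the conditional law of the next. This context has at most $e^M$ values, so its scene memory is at most $M$. Its excess loss is $\mathcal L(k)-\mathcal L_\infty\sim\kappa/\log M$. \qed

\subsection{Squared error}

Extend the stationary glimpse process to negative times, and let $q$ be the law of the next glimpse given the infinite past. It lies in the convex set $\mathcal P_\eta$ of laws whose entries are all at least $\eta$. Extend the embedding $h$ affinely to laws.

A prediction $\hat h$ has excess squared error $\E\|h(q)-\hat h\|^2$. Projecting $\hat h$ onto $h(\mathcal P_\eta)$ does not increase this error, so we may take $\hat h=h(q')$ with $q'\in\mathcal P_\eta$. The excess log-loss of $q'$ is $\E\,\mathrm{KL}(q\|q')$. By affine independence, $\mathrm{KL}(q\|q')$ and $\|h(q)-h(q')\|^2$ agree up to constant factors on $\mathcal P_\eta$. The lower bounds of Theorem \ref{thm:mem} therefore carry over. So do the upper bounds, because the conditional laws that attain them lie in $\mathcal P_\eta$. \qed

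\end{document}
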